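# HOW MUCH REGULARIZATION DOES DEPTH REQUIRE? A CUBE-ROOT LAW FOR ITERATIVE DPO IN SCALAR LOG-CONCAVE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep inner optimization can make iterative direct preference optimization (DPO) cycle at a regularization scale $\beta$ where matched IPO converges. The known certified cycles lie within one percent of the scale at which IPO itself loses stability. We determine how far this separation extends, for population losses, Bradley–Terry preferences, feature coordinates in $[-1,1]$, and $K$ unit gradient steps per round. Over one-parameter models with a log-concave lattice feature, the largest scale at which DPO can cycle is
$$(1+o(1))\left(\frac{9\pi^2K}{32\log^2K}\right)^{1/3}.$$
For IPO it is bounded by an absolute constant. A uniform grid with a quadratic reward, both depending on $K$, attains the DPO bound. There IPO converges globally for every $\beta\ge1/2$, while DPO has an attracting cycle of nearly minimal reward at every scale from an absolute constant almost up to the bound. For products of three-response blocks, the DPO scale rises to $\sqrt K$ up to logarithmic factors, and $\beta\ge1$ suffices for IPO. For scalar features without log-concavity, both losses require order $\sqrt K/\log K$.

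## 1 INTRODUCTION

A round of iterative preference learning has two main controls. The inner depth $K$ sets how closely the current comparisons are fitted. The scale $\beta$ sets how far that fit moves the policy. We ask how fast $\beta$ must grow with $K$ to keep the outer iteration from cycling.

*More Optimization, Worse Alignment* (Anonymous, 2027), hereafter MOWA, shows that the question is real. It constructs a nine-response model in which 32-step DPO has an attracting two-cycle, although one-step DPO and IPO at every depth converge globally. Its certified scales are $0.377<\beta<0.378$, and deep IPO becomes unstable in the same model below about $0.375$. Its other coexistence windows are unquantified or shrink to zero. These results leave open whether a slightly larger scale always suffices, and whether IPO is safer than DPO over any broad class of models.

We answer both questions for three classes, each containing the cycles of that nine-response model. The table gives the largest scale at which some model in the class has a two-cycle.

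| Model class | IPO | DPO |
|---|---|---|
| One parameter, log-concave lattice feature | $O(1)$ | $(1+o(1))\big(9\pi^2K/(32\log^2K)\big)^{1/3}$ |
| Products of three-response blocks, any dimension | at most $1$ | between $c\sqrt K/\log^{7/2}K$ and $15\sqrt K$ |
| One parameter, arbitrary feature | $\Theta(\sqrt K/\log K)$ | $\Theta(\sqrt K/\log K)$ |

The first row is the main result. Its lower bound refines the uniform three-response factor of MOWA to $2K+1$ responses and takes a quadratic reward of range $K$. No calibration is needed. The cycles attract throughout a polynomially wide window, and they lose all but a vanishing fraction of the attainable reward range. The upper bound shows that no log-concave lattice model, under any reward, does better even in the leading constant.

The other rows show the role of each hypothesis. Allowing $O(\log K)$ parameters changes the DPO exponent from $1/3$ to $1/2$. Dropping log-concavity removes IPO's worst-case advantage, up to a constant factor. In these two rows we prove that cycles exist, but not that they attract.

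## 2 RELATED LITERATURE

**Depth and outer cycles.** The closest work is MOWA. We use its iteration, its normalization of DPO (Rafailov et al., 2023) and IPO (Gheshlaghi Azar et al., 2024), its mixture loss, and its envelope safeguard. We also borrow two devices from it: locating symmetric cycles through the ratio of displacement to parameter, and sign preservation in product models. Its coexistence theory rests on cubic and quintic expansions at the optimum. Our cycles lie far from the optimum, where the logistic loss saturates, and our upper bounds are uniform over models.

**Other analyses of preference dynamics.** Chen et al. (2026) study exact tabular updates. They obtain oscillations under cyclic preferences, and a contraction condition for IPO under partial reference refresh. Kim et al. (2026) give convergence and sample-complexity guarantees for on-policy DPO. Gopalan et al. (2025) show that one misspecified DPO fit can lower reward. Xu et al. (2026) contrast growing DPO margins with bounded IPO margins, and Kruzhilov (2026) studies how $\beta$ interacts with a training budget. We know of no earlier worst-case rate for the scale that prevents outer cycles at depth $K$.

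**Growth of logistic iterates.** With a fixed positive margin, logistic gradient descent grows logarithmically (Soudry et al., 2018). A one-third time exponent has been reported for cross-entropy fitting of sharply peaked targets (Liu et al., 2026), so we do not claim that inner exponent as new. Our task is to control two opposite fits, at two exponential tilts of one law, together with the distance between them.

**Tools.** Coppel (1955) reduces scalar convergence to the absence of two-cycles. Our moment estimates for log-concave sequences are of a standard kind (see Bobkov et al., 2022). We use them as a lattice version of the self-concordance in Bubeck & Eldan (2015), together with Chernoff's tilting argument. The product construction adapts the idea that small integer constraints can force exponentially large weights (Håstad, 1994; Alon & Vũ, 1997).

## 3 MAIN RESULTS

### 3.1 The iteration and its critical scale

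A model consists of a finite response set, positive weights $h$, features $\phi$, and a reward $r$. Its policies are
$$p_\theta(y)=h(y)\exp\{\theta^\top\phi(y)-\psi(\theta)\},$$
with expected reward $J(\theta)=\mathbb E_\theta r$. Draw $Y,Y'$ independently from $p_\theta$. With $\sigma$ the logistic function, put
$$X=\phi(Y),\quad X'=\phi(Y'),\quad d=X-X',\quad q=\sigma(r(Y)-r(Y')),\quad b(\theta)=\mathbb E_\theta[d(q-\tfrac12)].$$
For $0\le\lambda\le1$, define
$$L(w;\theta)=\mathbb E_\theta\Phi_\lambda(d^\top w)-b(\theta)^\top w,\qquad \Phi_\lambda(u)=(1-\lambda)\Big(\frac{u^2}8+\frac12\Big)+\lambda\log\Big(2\cosh\frac u2\Big).\tag{1}$$
DPO is $\lambda=1$ and matched IPO is $\lambda=0$. One round at depth $K$ is
$$w_0=0,\qquad w_{j+1}=w_j-\nabla_wL(w_j;\theta),\qquad F(\theta)=\theta+w_K(\theta)/\beta.\tag{2}$$
At depth one, all these losses give the same map. We consider three classes.

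- $\mathcal S$ contains all models with a nonconstant scalar feature in $[-1,1]$. Rewards are arbitrary, and responses may share a feature value.
- $\mathcal L\subset\mathcal S$ requires that the feature values form an arithmetic progression, of some spacing $\delta$, and that their probabilities satisfy $p(x)^2\ge p(x-\delta)p(x+\delta)$. This condition does not depend on $\theta$.
- $\mathcal P$ contains the models on $\{-1,0,1\}^m$, for any $m$, with $\phi(x)=x$, $h(x)=\prod_{i:x_i=0}\alpha_i$, and $r(x)=-\sum_i g_ix_i^2$, where $\alpha_i\ge1$ and $g_i>0$.

The nine-response model of MOWA belongs to $\mathcal P$. Its restriction to the axis carrying the cycle belongs to $\mathcal L$. In all three classes the inner Hessian is at most $\frac12\mathrm{Id}$, so unit-step inner descent is stable.

For a class $\mathcal C$, define the **critical scale**
$$B_\lambda(K;\mathcal C)=\sup\{\beta>0:\ F\text{ has a two-cycle in some model of }\mathcal C\}.$$
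In the scalar classes, this quantity governs all persistent oscillation. Above it, every orbit tends to a fixed point or to $\pm\infty$. If $b$ has a single zero and points toward it, every orbit converges to that zero (Lemma A.2).

Throughout, $c$ and $C$ are positive absolute constants whose values may change.

### 3.2 A wide window on the uniform grid

Let $\mathcal U_K\in\mathcal L$ be the model
$$x\in\{j/K:\ j=-K,\dots,K\},\qquad \phi(x)=x,\qquad h(x)=1,\qquad r(x)=-Kx^2,$$
and set
$$\beta_K=\left(\frac{9\pi^2K}{32\log^2K}\right)^{1/3}.$$

**Theorem 3.1 (Attracting cycles over a polynomial range of scales).** *There is an absolute constant $\beta_0\ge1/2$ such that, for every $\varepsilon\in(0,1)$ and all sufficiently large $K$, the model $\mathcal U_K$ has the following properties.*

1. *Zero is the unique reward maximizer and the unique fixed point. For every $\beta\ge1/2$, it is locally asymptotically stable for DPO at every depth.*
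2. *For every $\beta\ge1/2$, one-step DPO and IPO at every depth converge to zero from every initialization. Their reward increases strictly at each nonstationary round.*
3. *For every $\beta\in[1/2,(1-\varepsilon)\beta_K]$, depth-$K$ DPO has a two-cycle $\{a,-a\}$ with*
$$J(\pm a)-\inf J\le\varepsilon\,(J(0)-\inf J).$$
4. *If also $\beta\ge\beta_0$, this cycle is attracting, with $0<F'(\pm a)<1/2$.*

### 3.3 The upper endpoint is optimal

**Theorem 3.2 (The cube-root law).** *As $K\to\infty$,*
$$B_1(K;\mathcal L)=(1+o(1))\,\beta_K.\tag{3}$$
*For every $0\le\lambda<1$,*
$$\tfrac18(1-\lambda)^{-1/3}\le\sup_{K\ge1}B_\lambda(K;\mathcal L)\le C(1-\lambda)^{-1/3}.\tag{4}$$

Taking $\lambda=0$, one absolute scale excludes IPO cycles for every depth, log-concave lattice law, and reward. MOWA shows that any positive logistic weight can create cycles. Equation (4) supplies a counterpart within $\mathcal L$: any positive quadratic weight confines cycles to scales bounded independently of depth.

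**Where the constant comes from.** The proof of (3) has two parts. Let the cycle points be $\Delta$ apart, so that each fit has size $v=\beta\Delta$.

First, once $v$ is large, only pairs with $|d|$ of order $1/v$ push it further. Log-concavity limits their probability, which gives $v^3\le(1+o(1))\pi^2\Delta K/8$.

Second, both fits must classify almost all comparisons correctly, in opposite directions. The two policies must then be almost disjoint. With features in $[-1,1]$, this forces $\Delta\ge(2-o(1))\log\beta$. The uniform grid asymptotically attains both bounds.

### 3.4 Many three-response blocks

**Theorem 3.3 (A square-root law up to logarithms).**

1. *In every model of $\mathcal P$, IPO at any depth converges globally to the reward optimum when $\beta\ge1$. Depth-$K$ DPO does so when $\beta\ge15\sqrt K$. In both cases, reward increases strictly at each nonstationary round.*
2. *For all sufficiently large $K$ and every $0<\beta\le c\sqrt K/\log^{7/2}K$, some model of $\mathcal P$ with $O(\log K)$ blocks has a two-cycle under depth-$K$ DPO.*

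The blocks are independent and the reward is additive, but the logistic loss couples them. We choose large coefficients $g_i$ that nearly cancel in a few comparisons of probability at least $c/\log^4K$. Fitting those comparisons forces every coordinate of the displacement to be large.

### 3.5 Without log-concavity

**Theorem 3.4 (Equal worst-case order for arbitrary scalar features).** *For all sufficiently large $K$ and every $\lambda\in[0,1]$,*
$$c\,\frac{\sqrt K}{\log K}\le B_\lambda(K;\mathcal S)\le C\,\frac{\sqrt K}{\log K}.$$
*The lower bound uses four responses and rewards in $\{0,1\}$.*

### 3.6 The envelope versus constant damping

For a scalar feature, let $H=\mathbb E_\theta d^2/4$, so that $b/H$ is the exact IPO displacement. The envelope safeguard of MOWA replaces $w_K$ by $\operatorname{sign}(b)\min\{|w_K|,|b|/H\}$. Constant damping replaces it by $\kappa w_K$, with $0<\kappa\le1$. MOWA claims no advantage for the first rule over the second. Our bounds give one.

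**Corollary 3.5 (Constant damping can be polynomially slower).**

1. *For $\beta>C$, envelope-safeguarded DPO has no two-cycle in any model of $\mathcal L$, at any fixed depth.*
2. *Take depth-$K$ DPO in $\mathcal U_K$ with $\beta=1$, and let $K\to\infty$. With the envelope, it converges globally and its multiplier at zero is $o(1)$. Any constant damping that converges globally has multiplier at least $1-(1+o(1))/\beta_K$ at zero.*

Near the optimum, safe constant damping thus needs $\Omega(\beta_K)$ rounds to halve the error, whereas the envelope needs one.

## 4 DISCUSSION

The gap between DPO and IPO is not confined to a thin layer near a shared stability boundary. Over $\mathcal L$ and over $\mathcal P$, one scale serves IPO at all depths, while no fixed scale serves DPO. Theorem 3.4 shows that this ranking depends on the feature law.

These are worst-case statements about population losses and the normalization (2). The extremal models depend on $K$. The reward ranges in Theorems 3.1 and 3.3 grow polynomially with $K$, and we do not determine the joint dependence on depth and reward range. We have not evaluated $\beta_0$ or the depth at which the asymptotics become accurate. The logarithmic gap in Theorem 3.3, the stability of its cycles, and the best IPO constant over $\mathcal L$ remain open.

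## A LEMMAS

For a scalar model at parameter $\theta$, let $\mu$ and $s$ be the mean and standard deviation of $X$, so that $H=s^2/2$. Define
$$G(v)=\mathbb E_\theta\big[|d|\,\sigma(-v|d|)\big],\qquad R=\tfrac12\mathbb E_\theta|d|-|b|\ge0.$$
Here $G$ is the force that enlarges a logistic fit, and $R$ is the resistance from comparisons that contradict its direction. Appendix B proves the lemmas first and then the main results.

**Lemma A.1 (The inner recursion).** *In all three classes, for every vector $u$,*
$$L(w_K)\le L(0)-\frac{3\|w_K\|^2}{4K},\qquad \|w_K\|\le\sqrt K,\qquad L(w_K)\le L(u)+\frac{\|u\|^2}{2K}.\tag{5}$$
*In a scalar model, $w_j$ has the sign of $b$ for $j\ge1$. If $b\ne0$, then $v_j=|w_j|$ satisfies*
$$v_{j+1}=v_j+f(v_j),\qquad f(v)=|b|-\mathbb E[d\,\Phi_\lambda'(vd)]=(1-\lambda)(|b|-Hv)+\lambda(G(v)-R).\tag{6}$$
*Moreover, $-H\le f'<0$, $0<f(v_j)\le1$, and $v_j$ is nondecreasing in $\lambda$.*

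**Lemma A.2 (Two convergence tests).**

1. *If a scalar map (2) has no two-cycle, every orbit tends to a zero of $b$ or to $\pm\infty$. If also $b(\theta)(\theta-\theta_*)<0$ for all $\theta\ne\theta_*$, the limit is $\theta_*$.*
2. *Suppose a continuous map of $\mathbb R^m$ preserves zero coordinates and strictly reduces the absolute value of every other coordinate. Then every orbit converges to zero.*

**Lemma A.3 (Log-concave lattice laws).** *In $\mathcal L$, put $\bar s=s+\delta$. At every $\theta$:*

1. *$\mathbb E|X-\mu|^k\le Cs^2\bar s^{\,k-2}$ for $k=3,4$.*
2. *$\max_xp(x)\le C\delta/\bar s$.*
3. *If $s\ge\delta$, every lattice point with $|x-\mu|\le cs$ has $p(x)\ge c\delta/s$.*

**Lemma A.4 (Close comparisons limit the fit).** *If $X$ lies on a lattice of spacing $\delta$, then for $v>0$,*
$$G(v)\le\frac{\pi^2}{6\,\delta v^2}\sum_xp(x)^2.$$

**Lemma A.5 (Short intervals allow only small fits).** *Put $\bar s=s+\delta$ when working in $\mathcal L$, and $\bar s=1$ when working in $\mathcal S$. Let $\Delta=\theta_+-\theta_->0$ and $b(\theta_-)>0>b(\theta_+)$. At least one of the following holds.*

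1. *$\Delta\,\bar s(\theta)\ge c$ throughout $[\theta_-,\theta_+]$.*
2. *At $\theta_+$, we have $|b|/H\le8\Delta$, and $v_K<16\Delta$ for all $K$ and $\lambda$.*

*In particular, the first alternative holds for every two-cycle $\{\theta_-,\theta_+\}$ with $\beta\ge16$.*

The last lemma uses the functions
$$P(u)=\int_0^\infty t\,\sigma(-ut)e^{-t}\,dt,\qquad \Lambda(u)=\int_0^u\frac{dt}{P(t)}.$$
The function $P$ decreases from $P(0)=1/2$. Since $e^{-z}/2\le\sigma(-z)\le e^{-z}$ for $z\ge0$, it lies between $\frac12(1+u)^{-2}$ and $(1+u)^{-2}$. Similarly, $|P'|\le2(1+u)^{-3}\le4P$. Because $\int_0^\infty t\sigma(-t)\,dt=\pi^2/12$, as $u\to\infty$,
$$P(u)\sim\frac{\pi^2}{12u^2},\qquad\Lambda(u)\sim\frac{4u^3}{\pi^2},\qquad\frac{\Lambda(u)P(u)}u\to\frac13.\tag{7}$$

**Lemma A.6 (The DPO displacement on the grid).** *Fix $\varepsilon\in(0,1)$ and put $\theta_0=\frac{1+\varepsilon}3\log K$. For DPO in $\mathcal U_K$, write $u=v_K(\theta)/\theta$. As $K\to\infty$, uniformly for $\theta_0\le\theta\le\sqrt K$,*
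$$\Lambda(u)=(1+o(1))\frac K{\theta^2},\qquad \frac{\theta v_K'(\theta)}{v_K(\theta)}=1-\frac{2\Lambda(u)P(u)}u+o(1).\tag{8}$$

## B PROOFS

### B.1 Inner descent and outer convergence

*Proof of Lemma A.1.* We have $0<\Phi_\lambda''\le1/4$ and $\operatorname{Cov}(X)\preceq\mathrm{Id}$, so $L$ is convex and $1/2$-smooth. Each step lowers $L$ by at least $\frac34\|w_{j+1}-w_j\|^2$. Summation and Cauchy–Schwarz give the first bound.

Since $\Phi_\lambda(u)\ge|u|/2$, we have $L\ge0$. Also $L(0)\le3/4$, which gives the second bound. Convexity and the descent inequality imply
$$2\{L(w_{j+1})-L(u)\}\le\|w_j-u\|^2-\|w_{j+1}-u\|^2.$$
Summing, and using that $L(w_j)$ decreases, gives the third.

The two expressions for $f$ agree because $\Phi_1'(u)=\frac12-\sigma(-u)$. Differentiation gives $-H\le f'<0$. Now $f(0)=|b|\le1$, and $f(v)>0$ implies $f(v+f(v))\ge(1-H)f(v)>0$. This proves the sign claim, the recursion, and the bounds on $f(v_j)$.

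Finally, $v+f(v)$ increases in $v$. For $v\ge0$ it is nondecreasing in $\lambda$, since $\Phi_1'(u)\le u/4$ for $u\ge0$. Induction finishes the proof. □

*Proof of Lemma A.2.* Coppel's theorem states that every orbit of a continuous self-map of a compact interval converges if the map has no two-cycle. By (5), $F-\mathrm{id}$ is bounded. Thus $F$ extends continuously to $[-\infty,\infty]$, fixing both ends, and the theorem applies. A finite limit is a fixed point and hence a zero of $b$. Under the sign condition every step points toward $\theta_*$, which rules out infinite limits.

For part 2, the $\ell_1$ norm is nonincreasing along an orbit, so the orbit is bounded. Any accumulation point has the same norm as its image and must therefore be zero. □

### B.2 Lattice estimates

*Proof of Lemma A.3.* Rescale so that $\delta=1$, and translate a mode to zero. Put $M=p(0)$ and $n=\lceil e/M\rceil\le4/M$. Unimodality gives $p(\pm n)\le1/n\le M/e$. Log-concavity then gives $p(j)\le eM e^{-M|j|/4}$ for every $j$. Hence $\mathbb E|X|^k\le CM^{-k}$ for $1\le k\le4$. In particular $s+1\le C/M$, which is part 2.

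Chebyshev's inequality gives $3/4\le(4s+1)M$. Therefore $\mathbb E|X-\mu|^k\le2^k\mathbb E|X|^k\le C\bar s^{\,k}$, which proves part 1 when $s\ge1/4$.

If $s<1/4$, then $1-M\le\mathbb P(X\ne X')\le2s^2<1/8$. Log-concavity gives $p(\pm j)\le7^{1-j}p(\pm1)$ for $j\ge1$. Thus $\mathbb E|X|^k\le C(1-M)\le Cs^2$, completing part 1.

For part 3, the bound $\mathbb E|X-\mu|^4\le Cs^4$ and Hölder's inequality give
$$\mathbb E(X-\mu)_+=\mathbb E(X-\mu)_-\ge cs.$$
By the Paley–Zygmund inequality, each event $\pm(X-\mu)\ge c_1s$ has probability at least $c_1$, for an absolute $c_1>0$. By Chebyshev's inequality, at least half of that probability lies within $Cs$ of $\mu$. Each side therefore contains an atom of mass at least $c/s$ at distance at least $c_1s$ from $\mu$. Unimodality extends this bound to all lattice points between the two atoms. □

*Proof of Lemma A.4.* Cauchy–Schwarz gives $\mathbb P(|d|=j\delta)\le2\sum_xp(x)^2$. With $z=v\delta$, it is enough to prove
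$$z^2\sum_{j\ge1}j\sigma(-jz)\le\pi^2/12.$$
Expand $\sigma(-jz)=\sum_{n\ge1}(-1)^{n-1}e^{-njz}$ and sum over $j$. This gives
$$\frac{\pi^2}{12}-z^2\sum_{j\ge1}j\sigma(-jz)=z^2\sum_{n\ge1}(-1)^{n-1}\omega(nz),\qquad\omega(t)=\frac1{t^2}-\frac1{4\sinh^2(t/2)}.$$
The function $\omega$ tends to zero at infinity. The condition $\omega'\le0$ is Lazarević's inequality $u^3\cosh u\le\sinh^3u$, with $u=t/2$. That inequality follows by comparing Taylor coefficients, since $n(n-1)(n-2)\le(3^n-3)/4$ for odd $n\ge3$. The alternating sum is therefore nonnegative. □

### B.3 Short intervals

*Proof of Lemma A.5.* The bounds in Lemma A.3(1) also hold in $\mathcal S$ with $\bar s=1$, because $|X-\mu|\le2$. Since $(s^2)'=\mathbb E(X-\mu)^3$, in either class
$$|(\log s)'|\le C\bar s,\qquad |(1/\bar s)'|\le C.$$
Suppose $\Delta\bar s<c_0$ at one point of the interval, where $c_0$ is a small absolute constant. Then $\Delta\bar s\le2c_0$ throughout, and any two values of $s$ differ by a factor of at most two.

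Differentiating the sampling law and applying Cauchy–Schwarz gives
$$|b'|=\big|\mathbb E[d\,(X+X'-2\mu)(q-\tfrac12)]\big|\le s^2.$$
As $b$ vanishes inside the interval, at $\theta_+$ we obtain $|b|\le4\Delta s^2=8\Delta H$.

For $u\ge0$ we have $\Phi_\lambda'(u)\ge u/4-u^3/48$. Also $\mathbb Ed^4\le CH\bar s^2$. At $v=16\Delta$ and for $c_0$ small enough,
$$\mathbb E[d\,\Phi_\lambda'(vd)]\ge Hv(1-Cv^2\bar s^2)\ge8\Delta H\ge|b|.$$
Thus $f(16\Delta)\le0<f(v_K)$, so $v_K<16\Delta$. On a two-cycle, $b(\theta_-)>0>b(\theta_+)$ and $v_K=\beta\Delta$, which gives the last assertion. □

### B.4 Deep fitting on the uniform grid

Write $\delta=1/K$, $S=X+X'$, and $Z=\sum_xe^{\theta x}$. Then $q=\sigma(-KdS)$. Pairing $(x,x')$ with $(-x,-x')$ gives
$$b(\theta)=-\frac1{2Z^2}\sum_{x,x'}|d|\tanh\!\big(K|dS|/2\big)\sinh(\theta|S|).\tag{9}$$
Thus $b$ has the sign of $-\theta$, and $b'(0)<0$. For $\theta>0$, we have $R=\mathbb E_\theta[|d|\sigma(-K|d|S)]$. Also, $1-X$ is stochastically dominated by an exponential variable of rate $\theta$. In particular,
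$$\mathbb E(1-X)\le1/\theta,\qquad H\le1/\theta^2.\tag{10}$$

*Proof of Lemma A.6.* All limits below are uniform for $\theta_0\le\theta\le\sqrt K$.

**The driving term.** Summing a geometric series shows that, for $y=\delta,2\delta,\dots,2$,
$$\mathbb P(|d|=y)=\delta\theta e^{-\theta y}\gamma_\theta(y),\qquad\gamma_\theta(y)=\frac{\tanh(\theta\delta/2)}{\theta\delta/2}\cdot\frac{1-e^{-2\theta(2+\delta-y)}}{(1-e^{-\theta(2+\delta)})^2}.$$
Here $\theta\to\infty$ and $\theta\delta\to0$. Hence $\gamma_\theta$ and $\theta\partial_\theta\gamma_\theta$ are bounded, and on $y\le1$ they tend uniformly to $1$ and $0$, respectively. Put
$$G_0(\theta,v)=\int_0^\infty y\,\sigma(-vy)\,\theta e^{-\theta y}dy=\frac{P(v/\theta)}\theta\asymp\frac\theta{(\theta+v)^2}.$$
We claim that, uniformly for $0\le v\le\sqrt K$,
$$|G-G_0|+v|\partial_v(G-G_0)|+\theta|\partial_\theta(G-G_0)|=o(G_0).\tag{11}$$

To see this, substitute $t=(\theta+v)y$, put $\tau=\theta/(\theta+v)$, and divide by $\theta/(\theta+v)^2$. With $\gamma_\theta$ replaced by one, the quantities $G$, $v\partial_vG$, and $\theta\partial_\theta G$ become Riemann sums of
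$$t\sigma(-(1-\tau)t)e^{-\tau t},\qquad-(1-\tau)t^2\sigma'((1-\tau)t)e^{-\tau t},\qquad(1-\tau t)\,t\sigma(-(1-\tau)t)e^{-\tau t}.$$
These functions and their $t$-derivatives are bounded by $C(1+t)^2e^{-t}$, uniformly in $\tau\in[0,1]$. The mesh is $(\theta+v)\delta\le2/\sqrt K$. The region $y>1$ corresponds to $t>\theta+v$ and contributes $o(1)$. Together with the bounds on $\gamma_\theta$, this proves (11).

By (5), all inner iterates lie in the range of (11). Since $f\le G\le C\theta/(\theta+v)^2$, each step increases $(\theta+v)^3$ by at most $C\theta$. Using $\theta^2\le K$, we obtain
$$(\theta+v_j)^3\le CK\theta\qquad(0\le j\le K).\tag{12}$$

**The resistance.** Split $R$ according to whether $S\ge\varepsilon$. Use Lemma A.4 with $\max p\le C\theta\delta$ on the first part, and exponential domination on the second:
$$R\le G(\varepsilon K)+2\,\mathbb P(S<\varepsilon)\le\frac{C\theta}{\varepsilon^2K^2}+2(1+2\theta)e^{-(2-\varepsilon)\theta}.\tag{13}$$
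The pair score $S-2\mu$ has absolute value at most four, so $|\partial_\theta R|\le4R$. By (12), at every iterate,
$$\frac{R+\theta|\partial_\theta R|}{G_0}\le\frac{C}{\varepsilon^2}K^{2/3}\theta^{5/3}\big(K^{-2}+e^{-(2-\varepsilon)\theta}\big)=o(1).$$
The last step uses $\theta_0\le\theta\le\sqrt K$ and $(2-\varepsilon)(1+\varepsilon)>2$.

The function $G_0$ is homogeneous of degree $-1$. Euler's identity and (11) now give, at every iterate,
$$f=(1+o(1))G_0,\qquad f-v\,\partial_vf-\theta\,\partial_\theta f=(2+o(1))f.\tag{14}$$

**The size of the fit.** The ratio $u_j=v_j/\theta$ has increments $(1+o(1))P(u_j)/\theta^2=o(1)$. Since $|P'|\le4P$,
$$\Lambda(u_{j+1})-\Lambda(u_j)=(1+o(1))/\theta^2.$$
Summation proves the first formula in (8).

**The derivative of the fit.** Put $z_j=v_j-\theta v_j'$, $f_j=f(\theta,v_j)$, and $m_j=1+\partial_vf(\theta,v_j)$. Differentiating (6) and using (14) gives
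$$z_0=0,\qquad z_{j+1}=m_jz_j+(2+o(1))f_j.$$
The function $f$ is convex in $v\ge0$. Hence $m_j\le f_{j+1}/f_j\le m_{j+1}$, and by (10) these numbers lie in $[1-\theta^{-2},1]$. Telescoping yields
$$f_{K-1}\le f_j\prod_{l=j+1}^{K-1}m_l\le f_K\frac{f_j}{f_{j+1}}\qquad(0\le j<K).$$
Both outer terms equal $(1+o(1))f_K$, so $z_K=(2+o(1))Kf_K$. By (14) and the first formula in (8),
$$\frac{z_K}{v_K}=(2+o(1))\frac K{\theta^2}\frac{P(u)}u=(2+o(1))\frac{\Lambda(u)P(u)}u.$$
Since $P$ decreases, $\Lambda(u)P(u)\le u$. The second formula follows. □

### B.5 The wide window

*Proof of Theorem 3.1.* We first show that the exact IPO displacement is smaller than $|\theta|$.

Put $N=2K$. Given $S=\pm t\delta$, the difference $d/\delta$ ranges over $\{-n,-n+2,\dots,n\}$, where $n=N-t$. The absolute values of these numbers sum to $a_n=\lfloor(n+1)^2/2\rfloor$. Their squares sum to $2T_n$, where $T_n=n(n+1)(n+2)/6$. The identity $a_n+a_{n-1}=n(n+1)$ gives
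$$\tfrac12a_n+\sum_{k<n}a_k=T_n.\tag{15}$$
For $\theta>0$, equation (9) and the definition of $H$ give
$$Z^2|b|\le\delta\sum_{t=1}^Na_{N-t}\sinh(\theta\delta t),\qquad Z^2H=\delta^2\Big(\tfrac12T_N+\sum_{j=1}^NT_{N-j}\cosh(\theta\delta j)\Big).$$
The trapezoidal rule overestimates the integral of a convex function, so
$$\sinh(\theta\delta t)\le\theta\delta\Big(\tfrac12+\sum_{0<j<t}\cosh(\theta\delta j)+\tfrac12\cosh(\theta\delta t)\Big).$$
Substitute this bound and collect terms using (15). For $j\ge1$, the coefficient of $\cosh(\theta\delta j)$ is $\theta\delta^2T_{N-j}$. The constant term is $\theta\delta^2(T_N/2-a_N/4)$. Consequently,
$$|b(\theta)|\le|\theta|\Big(H-\frac{\delta^2a_N}{4Z^2}\Big).\tag{16}$$

At any depth, the IPO displacement at $\theta\ne0$ points toward zero and has size at most $|b|/H<|\theta|$. For $\beta\ge1/2$ it follows that $|F(\theta)|<|\theta|$, and Lemma A.2 gives convergence.

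For $\theta'>\theta\ge0$, the ratio $\cosh(\theta'x)/\cosh(\theta x)$ increases strictly in $|x|$. Hence $J$ decreases strictly in $|\theta|$. This proves part 2 and uniqueness of the maximizer.

Uniqueness of the fixed point follows from (9) and Lemma A.1. Linearizing (2) at zero gives, for every loss and every depth $k$,
$$w_k'(0)=\{1-(1-H)^k\}\,b'(0)/H\in(-1,0),\tag{17}$$
where the inclusion uses (16). This completes part 1.

For DPO, $F$ is odd, so $\{a,-a\}$ is a two-cycle whenever $v_K(a)/(2a)=\beta$. By (7) and (8),
$$\frac{v_K(\theta_0)}{2\theta_0}=(1+o(1))\Big(\frac{\pi^2K}{32\theta_0^2}\Big)^{1/3}=\frac{1+o(1)}{(1+\varepsilon)^{2/3}}\,\beta_K>(1-\varepsilon)\beta_K.$$
At $\theta=\sqrt K$, the bound $\Lambda(u)\ge2u$ gives $v_K/(2\theta)\le1/4+o(1)$. The intermediate value theorem supplies an amplitude $a\in(\theta_0,\sqrt K)$ for every $\beta$ in part 3.

We have $\inf J=-K$ and $J(0)=-(K+1)/3$. By (10),
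$$J(a)+K=K\,\mathbb E_a(1-X^2)\le2K/\theta_0=o(K).$$
This proves part 3.

Finally, at the cycle $u=2\beta$, and (8) gives
$$F'(\pm a)=1-\frac{2av_K'(a)}{v_K(a)}=-1+4\,\frac{\Lambda(2\beta)P(2\beta)}{2\beta}+o(1).$$
By (7), the main term tends to $1/3$ as $\beta\to\infty$. Choose $\beta_0$ so that it lies in $[1/4,5/12]$ for all $\beta\ge\beta_0$. The error is uniform in $\beta$, which proves part 4. □

### B.6 The sharp upper bound

*Proof of (3).* Theorem 3.1 gives the lower bound. For the upper bound, take any sequence of models in $\mathcal L$, with $K\to\infty$, having DPO two-cycles $\theta_-<\theta_+$ at scales $\beta\ge\beta_K$. We show that $\beta\le(1+o(1))\beta_K$.

Put $\Delta=\theta_+-\theta_-$ and $v=\beta\Delta$. Subscripts $\pm$ refer to the two cycle points. At both of them, $v_K=v$.

**Step 1: the lattice is fine.** We have $f(v_j)\le G(v_j)\le2e^{-\delta v_j}$ and $\delta f(v_j)\le2$. Each step therefore increases $e^{\delta v_j}$ by at most $C$. It follows that
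$$\delta\Delta\le\log(1+CK)/\beta\to0.$$
Lemma A.5 now gives $\Delta s\ge c$ throughout $[\theta_-,\theta_+]$, so $s/\delta\to\infty$ there. Since $s\le1$, we also have $\Delta\ge c$ and $v\to\infty$.

As $f(v)>0$, Lemmas A.3(2) and A.4 give
$$R_\pm<G_\pm(v)\le\frac{C\Delta}{v^2}=\frac C{\beta^2\Delta}.\tag{18}$$

**Step 2: the policies barely overlap.** The signs of $b(\theta_\pm)$ imply
$$R_\pm=\mathbb E_\pm\big[\tfrac12|d|\pm d(q-\tfrac12)\big].$$
The two integrands are nonnegative and sum to $|d|$.

By the mean value theorem, some $\theta_c\in(\theta_-,\theta_+)$ has feature mean
$$x_c=\psi'(\theta_c)=\{\psi(\theta_+)-\psi(\theta_-)\}/\Delta.$$
Let $p_c$ and $s_c$ be the corresponding law and standard deviation. Then
$$p_\pm/p_c=\exp\{(\theta_\pm-\theta_c)(X-x_c)-\Gamma\},\tag{19}$$
where $\Gamma=\psi(\theta_\pm)-\psi(\theta_c)-(\theta_\pm-\theta_c)x_c\ge0$ is the same for both signs. Because $|\psi'|\le1$,
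$$\Gamma\le(\theta_+-\theta_c)(1-x_c),\qquad\Gamma\le(\theta_c-\theta_-)(1+x_c).$$
Multiplying these inequalities gives $\Gamma\le\Delta/2$.

Both ratios in (19) are at least $e^{-\Gamma-\Delta|X-x_c|}$. Therefore
$$R_++R_-\ge e^{-2\Gamma}\,\mathbb E_c\big[|d|\,e^{-\Delta|X-x_c|-\Delta|X'-x_c|}\big]\ge\frac{c\,e^{-2\Gamma}}{s_c^2\Delta^3}.$$
For the last inequality, restrict $X-x_c$ and $x_c-X'$ to $[c_1/\Delta,2c_1/\Delta]$, with $c_1$ a small absolute constant. By Step 1, each interval contains at least $c/(\delta\Delta)$ lattice points. Lemma A.3(3) gives each point mass at least $c\delta/s_c$.

Comparison with (18) yields
$$e^{-\Gamma}/s_c\le C\Delta/\beta.\tag{20}$$
In particular $e^{-\Delta/2}\le C\Delta/\beta$, and so
$$\Delta\ge(2-o(1))\log\beta\ge(\tfrac23-o(1))\log K.\tag{21}$$

**Step 3: one policy has few close pairs.** Let $x_0$ be a mode of the feature law at $(\theta_-+\theta_+)/2$. Reflecting the feature if necessary, assume $x_0\le x_c$.

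For $x\le x_c$, equations (19) and (20) and Lemma A.3(2) give
$$p_+(x)\le e^{-\Gamma}p_c(x)\le C\delta\Delta/\beta.$$
For $x\ge x_0$, the midpoint law is nonincreasing, so $p_+(x+\delta)\le e^{\delta\Delta/2}p_+(x)$. Sum these increments from the last lattice point not exceeding $x_c$. For every $x$, we obtain
$$p_+(x)\le C\delta\Delta/\beta+(e^{\delta\Delta/2}-1)\,\mathbb P_+(X<x).$$
Average over $x\sim p_+$ and use $\mathbb P_+(X<X')\le1/2$:
$$\sum_xp_+(x)^2\le(\tfrac14+o(1))\,\delta\Delta.$$

**Step 4: the fit grows slowly.** Lemma A.4 now gives $f_+(t)\le A/t^2$ for all $t>0$, where $A=(1+o(1))\pi^2\Delta/24$. Each step has length at most one, so
$$v_{j+1}^3-v_j^3\le3v_{j+1}^2f_+(v_j)\le3A(1+1/v_j)^2.$$
Summing from the first index with $v_j\ge\sqrt v$ gives
$$v^3\le(\sqrt v+1)^3+3AK(1+v^{-1/2})^2.$$
Since $v\to\infty$, we conclude that $v^3\le(1+o(1))\pi^2\Delta K/8$. By (21),
$$\beta^3\le(1+o(1))\frac{\pi^2K}{8\Delta^2}\le(1+o(1))\frac{9\pi^2K}{32\log^2K}.\qquad\square$$

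### B.7 IPO and mixtures

*Proof of (4).* We first establish two bounds in $\mathcal L$:
$$|b|\le CH/\bar s,\qquad G(v)\le CH/(\bar s^3v^2).\tag{22}$$
The first follows from $\mathbb E|d|\le\min\{\sqrt2\,s,\,2s^2/\delta\}$. When $s\ge\delta$, the second follows from Lemmas A.3(2) and A.4. When $s<\delta$, use $\sigma(-u)\le u^{-2}$ and the fact that nonzero differences have $|d|\ge\delta$. These give $G(v)\le\mathbb Ed^2/(\delta^3v^2)$.

Consider a two-cycle with $\beta\ge16$. Put $y=v_K\bar s$ at its right endpoint. Since $f(v_K)>0$, equations (6) and (22) give
$$y\le C+\frac C{(1-\lambda)y^2}.$$
Thus $y\le C(1-\lambda)^{-1/3}$. Lemma A.5 gives $\beta=y/(\Delta\bar s)\le Cy$, proving the upper bound.

For the lower bound, fix $\lambda<1$ and put $u=\frac14(1-\lambda)^{-1/3}$. Use $\mathcal U_K$ at $\theta=K^{1/4}$. Since $|b|=G(0)-R$, equations (10), (11), and (13) give
$$\theta f(u\theta)\ge(1-\lambda)(\tfrac12-u)+\lambda P(u)-o(1).$$
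The main term is positive if $u<1/2$. If $u\ge1/2$, then $\lambda\ge7/8$ and
$$\lambda P(u)\ge\frac1{36u^2}>\frac1{64u^2}=(1-\lambda)u,$$
so it is positive in that case too.

Hence $f\ge c_\lambda/\theta$ on $[0,u\theta]$ for large $K$, where $c_\lambda>0$ depends only on $\lambda$. Since $K=\theta^4$, we eventually have $v_K>u\theta$. Then $\{\theta,-\theta\}$ is a two-cycle at $\beta=v_K/(2\theta)>u/2$. □

### B.8 Product models

*Proof of Theorem 3.3(1).* Put $Z_i=\alpha_i+2\cosh\theta_i$ and $H_i=\mathbb Ed_i^2/4$. The reward difference $D_i$ contributed by the other blocks is symmetric and independent of block $i$. Enumerating the pairs in block $i$ gives
$$b_i=-\frac{2\alpha_i\sinh\theta_i}{Z_i^2}\,\mathbb E\tanh\frac{g_i+D_i}2,\qquad H_i=\frac{\alpha_i\cosh\theta_i+2}{Z_i^2}.$$
The expectation lies in $(0,1)$. Thus $b_i$ has the sign of $-\theta_i$, and $|b_i|<2H_i|\theta_i|$ when $\theta_i\ne0$.

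The IPO recursion separates by coordinate. Its $i$th displacement has the sign of $b_i$ and size at most $|b_i|/H_i$. Lemma A.2(2) therefore applies when $\beta\ge1$.

For DPO, fix an inner iterate $w$ and a coordinate $i$. Write $\sum_{k\ne i}w_kd_k=U-U'$, where $U,U'$ are independent copies. By (5), $\operatorname{Var}U\le\|w\|^2\le K$. The $i$th partial derivative of the loss is
$$\mathbb E[d_i\chi(w_id_i)]-b_i,\qquad\chi(u)=\mathbb E\,\Phi_1'(u+U-U').$$
The function $\chi$ is odd, with $0\le\chi'\le1/4$. For $u\ge0$, it equals $\frac12\mathbb P(|U-U'+\xi|\le u)$, where $\xi$ is an independent standard logistic variable.

A logistic variable is a difference of two independent Gumbel variables. Hence $U-U'+\xi$ has the law of $V-V'$, for independent copies with variance at most $K+\pi^2/6\le3K$. By Chebyshev's inequality, $V$ has mass at least $3/4$ in an interval of length $7\sqrt K$. For $0<u\le\sqrt K$, split this interval into at most $8\sqrt K/u$ pieces of length at most $u$. Cauchy–Schwarz gives
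$$\chi(u)\ge\frac12\cdot\frac9{16}\cdot\frac u{8\sqrt K}\ge\frac u{30\sqrt K}.\tag{23}$$

If $\theta_i=0$, the $i$th inner coordinate stays zero. Otherwise, orient it in the direction of $b_i$. Whatever the other coordinates are, its update is an increasing map
$$v\mapsto v+|b_i|-\mathbb E[d_i\chi(vd_i)]$$
that sends zero to $|b_i|>0$. The coordinate thus keeps the sign of $b_i$.

Suppose $|\theta_i|\le1/30$, and put $\bar v=15\sqrt K|\theta_i|\le\sqrt K/2$. By (23),
$$\mathbb E[d_i\chi(\bar vd_i)]\ge2H_i|\theta_i|\ge|b_i|.$$
The update preserves $[0,\bar v]$, so $|w_{K,i}|\le\bar v$. If $|\theta_i|>1/30$, use $|w_{K,i}|\le\sqrt K$ instead. In either case,
$$0<|w_{K,i}|<30\sqrt K\,|\theta_i|.$$
Lemma A.2(2) applies when $\beta\ge15\sqrt K$.

Finally, $J=-\sum_i2g_i\cosh\theta_i/Z_i$ decreases strictly in each $|\theta_i|$. This proves the reward claims. □

*Proof of Theorem 3.3(2).* Let $W=2^n$ be the largest power of two not exceeding $c_1\sqrt K/\log^{5/2}K$. The absolute constant $c_1\le1$ is chosen below. It suffices to treat $\beta\le W/(8\log K)$.

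**The reward.** Use $m=2n+4\le C\log K$ blocks, indexed by $*,*'$ and by $j,j'$ for $0\le j\le n$. Set
$$g_*=g_{*'}=W,\qquad g_j=g_{j'}=W+2^j.$$
With $\mathbf e_i$ the coordinate vectors, call the following vectors *tests*:
$$\mathbf e_*-\mathbf e_{*'},\qquad\mathbf e_j-\mathbf e_{j'},\qquad\mathbf e_0-\mathbf e_*,\qquad\mathbf e_{j+1}+\mathbf e_*-\mathbf e_j-\mathbf e_{j'}\ \ (j<n),\qquad\mathbf e_n-\mathbf e_*-\mathbf e_{*'}.$$
Each test $a$ has at most four nonzero entries, all equal to $\pm1$, and satisfies $a^\top g\in\{0,1\}$. We claim that
$$|a^\top z|\le\tfrac1{12}\text{ for every test }a\quad\Longrightarrow\quad\|z\|_\infty\le W/2.\tag{24}$$
Put $\eta=1/12$ and $E_j=z_j-z_*$. Then $|E_0|\le\eta$ and $|E_{j+1}-2E_j|\le2\eta$, so $|E_j|\le(3\cdot2^j-2)\eta$. The first and last tests give $|E_n-z_*|\le2\eta$, and hence $|z_*|\le3\eta W$. Every coordinate is therefore at most $6\eta W$ in absolute value.

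**The fit.** For a point $\theta$ in the box $\mathcal B=[W/(4\beta),5W/(4\beta)]^m$, choose the weights $\alpha_i=me^{\theta_i}$. Since $\theta_i\ge2\log K$, the policy at $\theta$ satisfies
$$\mathbb P(x_i=0)\ge\frac m{m+2},\qquad\mathbb P(x_i=1)\ge\frac1{m+2},\qquad\mathbb P(x_i=-1)\le\frac1{mK^4}.$$
Up to a constant, the DPO loss is the expected Bernoulli divergence
$$\mathcal E(w)=\mathbb E_\theta\,\mathrm{KL}\big(q\,\|\,\sigma(d^\top w)\big).$$
When neither response contains $-1$, the true logit equals $-g^\top d$. The remaining event has probability at most $2K^{-4}$, and on it these two logits differ by at most $6mW$. Since $\mathrm{KL}(\sigma(u)\|\sigma(u'))\le|u-u'|$, we have $\mathcal E(-g)\le1/K$ for large $K$. By (5),
$$\mathcal E(w_K)\le\frac1K+\frac{\|g\|^2}{2K}\le\frac{3mW^2}K.\tag{25}$$

Each test $a$ is the feature difference of two responses in $\{0,1\}^m$, namely its positive and negative parts. This pair has probability at least
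$$(m+2)^{-4}\Big(\frac m{m+2}\Big)^{2m}\ge cm^{-4},$$
and its true logit is $0$ or $-1$. If $|a^\top(w_K+g)|>1/12$, this pair alone contributes at least $cm^{-4}$ to $\mathcal E(w_K)$. For small enough $c_1$ this contradicts (25), because $m^5W^2/K\le Cc_1^2$. By (24),
$$-w_K\in[W/2,\,5W/2]^m.$$

**Closing the cycle.** The map $\theta\mapsto-w_K/(2\beta)$, with the weights depending on $\theta$ as above, is continuous and sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $\theta^\circ$. Now fix the model with $\alpha_i=me^{\theta_i^\circ}$. In this model $F(\theta^\circ)=-\theta^\circ$. The map $F$ is odd, so $F(-\theta^\circ)=\theta^\circ$. □

### B.9 Arbitrary scalar features

*Proof of Theorem 3.4.* For the upper bound, take a two-cycle $\theta_-<\theta_+$ with $\beta\ge K^{2/5}$, since smaller scales already satisfy the claim. Put $\Delta=\theta_+-\theta_-$ and $v=\beta\Delta$. For large $K$, Lemma A.5 gives $\Delta\ge c$.

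The per-pair losses of the two fits are
$$\ell_\pm=\Phi_\lambda(vd)\pm vd(q-\tfrac12)\ge0.$$
With $\ell_0=\Phi_\lambda(0)\le3/4$, they satisfy $\ell_++\ell_-\ge\max\{v|d|,2\ell_0\}$. By (5),
$$\mathbb E_\pm\ell_\pm\le\ell_0-3v^2/(4K).$$
For $\theta\in[\theta_-,\theta_+]$, every pair probability is at most $e^{4\Delta}$ times its value at either endpoint. Hence
$$v\,\mathbb E_\theta|d|\le\tfrac32e^{4\Delta}.\tag{26}$$

Set $T=\min\{\ell_+,2\ell_0\}\in[0,3/2]$. Then $T\le\ell_+$ and $T\ge2\ell_0-\ell_-$, so
$$\mathbb E_-T-\mathbb E_+T\ge3v^2/(2K).$$
On the other hand,
$$|\partial_\theta\mathbb E_\theta T|=\big|\mathbb E_\theta[T(X+X'-2\mu)]\big|\le3\,\mathbb E_\theta|X-\mu|\le3\,\mathbb E_\theta|d|.$$
Integrating over the interval and using (26) gives $v^3\le3K\Delta e^{4\Delta}$. Thus
$$e^{4\Delta}\ge\beta^3\Delta^2/(3K)\ge cK^{1/5}.$$
It follows that $\Delta\ge c\log K$ for large $K$. Since $v\le\sqrt K$, we obtain $\beta\le C\sqrt K/\log K$.

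For the lower bound, put $\rho=K^{-1/2}$. Take four equally weighted responses with features $\pm1$ and $\pm(1-\rho)$. Give reward one to the inner two and reward zero to the outer two.

At $\theta=\log K$, the negative features have total probability $O(K^{-2})$, and each positive feature has probability $1/2+o(1)$. For large $K$, it follows that $b\le-c\rho$ and $H\le1/K$. The IPO displacement has size
$$|b|\sum_{j<K}(1-H)^j\ge|b|K/e\ge c\sqrt K.$$
By Lemma A.1, the same lower bound holds for every $\lambda$. The model is symmetric, so $\{\theta,-\theta\}$ is a two-cycle at $\beta=v_K/(2\log K)$. □

### B.10 The safeguard comparison

*Proof of Corollary 3.5.* The safeguarded displacement has the sign of $b$ and size at most $|b|/H$. On a two-cycle in $\mathcal L$, this gives $\beta\Delta\le|b|/H$ at the right endpoint. Under the second alternative of Lemma A.5, $\beta\le8$. Under the first, (22) gives $\beta\le C/(\Delta\bar s)\le C$. This proves part 1.

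In $\mathcal U_K$, the safeguarded map at $\beta=1$ converges globally by (16) and Lemma A.2(2). Near zero the envelope is inactive, because the factor $1-(1-H)^K$ in (17) is less than one.

At $\theta=0$, the feature law tends to the uniform law on $[-1,1]$. Thus $H\to1/6$, and (9) gives
$$b'(0)=-\tfrac12\,\mathbb E_0\big[|X^2-X'^2|\tanh(K|X^2-X'^2|/2)\big]\to-\tfrac16.$$
By (17), the multiplier $1+w_K'(0)$ tends to zero.

Constant damping by $\kappa$ at $\beta=1$ is the undamped map at scale $1/\kappa\ge1$. By Theorem 3.1(3), global convergence requires $1/\kappa>(1-\varepsilon)\beta_K$, for each fixed $\varepsilon$ and all large $K$. By (17), the multiplier at zero then exceeds $1-\kappa\ge1-(1+o(1))/\beta_K$. □
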